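# High-Dimensional Bayesian Variable Selection with Arbitrary Responses and a Known Covariate Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian variable selection in ultrahigh-dimensional nonparametric regression when the law of the covariates is known. Starting from any prior with positive and suitably bounded likelihoods, we allow each covariate in a model to be either observed or latent. With explicit model weights, the expected posterior probability of selecting a redundant covariate is then below a preassigned level. This holds for every sample size, every bound on the model size and every law of the response. For covariates that are independent of everything else, milder penalties control the familywise error rate or the false discovery rate of a posterior draw. When a fixed true model is within the size bound and is separated from the models that miss part of it, Kullback–Leibler support of the prior gives posterior model consistency for $p\to\infty$ and $\log p=o(n)$. No entropy or smoothness condition is needed. With heavier penalties, an approximate covariate law with accurate low-dimensional conditionals suffices. Finally, for independent irrelevant covariates and under growth conditions, we find the exact penalty at which the Gaussian additive posterior of Shang and Li avoids false positives for all responses. It depends strongly on the basis.

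## 1. Introduction

Let $\mathbf D_n=\{Y_i,X_{1i},\ldots,X_{pi}\}_{i=1}^n$ consist of independent copies of $(Y,X)$, where $X\in[0,1]^p$ and $p$ may be much larger than $n$. The goal is to find the covariates on which $Y$ depends. A standard working model is the additive one,
$$
Y=\sum_{j=1}^p f_j(X_j)+\sigma\epsilon,\qquad \epsilon\sim N(0,1). \tag{1.1}
$$
Shang and Li [20] placed spike-and-slab priors on truncated expansions of the $f_j$, together with a prior that bounds the model size. They proved posterior model consistency when the bound is large enough. They also showed that when the bound is too small, the selected model is asymptotically nested in the true one. The second result assumes that (1.1) is correct and that its components are smooth and sufficiently large. Its design condition is verified for independent covariates.

This result raises a general question: can a posterior be relied on to exclude irrelevant covariates, whatever else in the model is wrong? Under misspecification, ordinary posteriors can favor large spurious models [11].

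Excluding irrelevant covariates is also the hard part of the theory when the model is right. Supersets of the true model contain the true distribution, so posterior contraction says nothing against them. General results on nested nonparametric models therefore ask that the larger model have little prior mass near the truth [9]. Jiang and Tokdar [12] proved selection consistency for Gaussian process regression, with a Gaussian design and a regression function of limited smoothness. Rossell and Rubio [16] studied additive selection under misspecification through asymptotic expansions of Bayes factors. Frequentist results on the weakest signals that can be selected in correctly specified Gaussian models are given in [3, 5, 23].

In this paper we answer the question for a known covariate law. We modify a given prior by allowing its covariates to be latent, and we prove the following.

1. With suitable model weights, the posterior controls the selection of redundant covariates in finite samples. No condition is placed on the response, the dependence among the covariates or the size bound (Theorem 3.4).
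2. If the true model is within the size bound, a prior mass condition and an identifiability margin imply posterior model consistency (Theorem 3.1). This is an analogue for variable selection of Schwartz's theorem [17].
3. With heavier penalties, both conclusions hold when only the low-dimensional conditionals of the covariate law are known approximately (Theorem 3.8).
4. Suppose that the irrelevant covariates are independent, that there are $o(\log p)$ relevant ones, and that some growth conditions hold. Then the unmodified posterior of [20], with fixed hyperparameters, avoids false positives for every response if its penalty per covariate exceeds $\Psi\log p$, and fails below this value. Here $\Psi$ is the sub-Gaussian constant of the basis (Theorem 3.10).

The construction joins two known ideas. One is to obtain the prior of a submodel by marginalizing or projecting the prior of a larger model [6, 7]. The other is to average over a covariate given the response, as in model-X inference [4]. For a single fixed density, our basic identity is the e-value property used by Grünwald, Henzi and Lardy [10]. Latent uniform inputs were used for density estimation in [13], and the role of priors that depend on the covariate law is discussed in [15]. To our knowledge, the consequences for posteriors over models are new, as is the threshold in item 4.

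Section 2 describes the model, Section 3 states the results and Section 4 concludes. All proofs are in the appendix.

## 2. A Size-Control Model with Latent Covariates

We identify models with subsets $\gamma$ of $\{1,\ldots,p\}$ and write $X_\gamma=(X_j,j\in\gamma)$. Bold letters $\mathbf Y$ and $\mathbf X_\gamma$ collect the $n$ observations. The response is real, and its densities are taken with respect to a fixed $\sigma$-finite measure, written $dy$.

A *base prior* $\Pi_0$ is the law of a pair $(\Gamma,\vartheta)$. Here $\Gamma$ is a model and $\vartheta$ indexes a jointly measurable conditional density $g_\vartheta(y|x_\Gamma)>0$. Throughout we require
$$
\int(\sup g_\vartheta)^n\,d\Pi_0<\infty ,
$$
so that marginal likelihoods are finite for all data. This holds for binary responses. It also holds for Gaussian errors with $1/\sigma^2\sim\chi^2_\nu$, whatever the prior on the regression function.

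Let $Q$ be a law on $[0,1]^p$. For $\gamma\subset\Gamma$ define
$$
g_\vartheta^\gamma(y|x_\gamma)=\int g_\vartheta(y|x_\gamma,u_{\Gamma\setminus\gamma})\,Q(du_{\Gamma\setminus\gamma}|x_\gamma). \tag{2.1}
$$
Thus the covariates in $\gamma$ are read from the data, and those in $\Gamma\setminus\gamma$ are replaced by unobserved draws. For model (1.1) with independent uniform covariates, (2.1) describes
$$
Y=\sum_{j\in\gamma}f_j(X_j)+\sum_{j\in\Gamma\setminus\gamma}f_j(U_j)+\sigma\epsilon ,
$$
where the $U_j$ are latent uniform variables, drawn afresh for each observation.

Fix a size bound $t\le p$ and positive weights $w_1,\ldots,w_t$. Put $W_0=1$, $W_k=w_1\cdots w_k$ for $k\le t$, and $W_k=0$ for $k>t$. The *completed prior* on $(\Gamma,\vartheta,\gamma)$ is proportional to $W_{|\gamma|}I(\gamma\subset\Gamma)\,\Pi_0(d\Gamma,d\vartheta)$, and the likelihood is given by (2.1). The posterior of the selected model $\gamma$ is
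$$
\Pi(\gamma|\mathbf D_n)\propto M_\gamma,\qquad
M_\gamma=W_{|\gamma|}\int_{\Gamma\supset\gamma}\prod_{i=1}^n g^\gamma_\vartheta(Y_i|X_{\gamma i})\,d\Pi_0 . \tag{2.2}
$$

The motivation is as follows. Among many irrelevant covariates, some will by chance fit a feature of the response that the error model cannot describe, such as a cluster of outliers. In (2.2) a latent covariate can fit the same feature, and it does so as well as an irrelevant observed covariate does on average.

## 3. Main Results

### 3.1. Well Specified Target Model Space

**Assumption A.1.** $Q$ is the law of $X$.

**Assumption A.2.** Given $X$, the response has a density $g_0(y|x_S)$, where $1\le s=|S|\le t$.

Two quantities determine our bound. The first is the margin
$$
\Delta=\min_{\gamma\not\supset S,\ |\gamma|\le t}\Delta_\gamma,\qquad
\Delta_\gamma=E\int \operatorname{Var}\Big(\sqrt{g_0(y|X_S)}\,\Big|\,X_\gamma\Big)dy .
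$$
We have $\Delta_\gamma=0$ if and only if $Y$ and $X$ are independent given $X_\gamma$. So $\Delta>0$ says that $S$ is identifiable in the target model space. The second quantity measures prior mass near the truth:
$$
R_n=\inf_{\varepsilon>0}\Big\{n\varepsilon^2-\log\Pi_0\big(\Gamma=S,\ \mathrm{KL}(g_0,g_\vartheta)\le\varepsilon^2\big)\Big\},
$$
where $\mathrm{KL}(g_0,g)=E\log\{g_0(Y|X_S)/g(Y|X_S)\}$.

**Theorem 3.1.** *Suppose Assumptions A.1 and A.2 hold, and $w_k=w\le p^{-2}$ for all $k$. Then for every base prior and every $n$,*
$$
E\,\Pi(\gamma\ne S|\mathbf D_n)\le 2pw+\frac{2R_n+2s\log(1/w)+6}{n\Delta}. \tag{3.1}
$$

The bound uses the base prior only on the true model. The prior on larger models is arbitrary, and it may put more mass near $g_0$ than the prior on $S$ does. The weights need not depend on $n$ or on the smoothness of $g_0$.

We first apply the theorem to a fixed signal.

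**Assumption A.3.** Given $X$, the response has a density $g_0(y|x_S)$. The law of $(Y,X_S)$ and the prior $\Pi_0(\cdot|\Gamma=S)$ do not depend on $n$, and this prior charges every Kullback–Leibler neighborhood of $g_0$. Moreover $w_k=p^{-2}$, $p\to\infty$, $\log p=o(n)$ and $\log\Pi_0(\Gamma=S)=o(n)$.

**Corollary 3.2.** *Under Assumptions A.1–A.3, if $\Delta$ is bounded away from zero, then $\Pi(S|\mathbf D_n)\to1$ in probability.*

Suppose that the prior on the regression function has full support in $C[0,1]^s$, as the usual Gaussian process priors do. With Gaussian errors and the inverse $\chi^2$ prior, the support condition then holds for every square integrable regression function. With a binary response and the logistic link, it holds for every measurable success probability. If $X_{S^c}$ is independent of $(Y,X_S)$ and $S$ is minimal, then $\Delta$ is a positive constant.

Next consider model (1.1), with uniform marginals and the centered trigonometric basis $\{\varphi_l\}$. Take $\Pi_0(\Gamma)\propto p^{-|\Gamma|}$ and $1/\sigma^2\sim\chi^2_\nu$. For $j\in\Gamma$ let $f_j=\sum_{l\le m_j}\beta_{jl}\varphi_l$, with $P(m_j=m)=2^{-m}$ and standard normal $\beta_{jl}$, all independent. Let $w_k=p^{-2}$.

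**Corollary 3.3.** *Suppose Assumption A.1 holds, $p\to\infty$, and (1.1) holds with a fixed $\sigma_0>0$ and active set $S$, where $1\le s\le t$. Suppose $f_j^0=\sum_l\beta^0_{jl}\varphi_l$ with $\sum_l l^{2a}(\beta_{jl}^0)^2\le L^2$, for fixed $a>1/2$ and $L$. Suppose also that $E\{\sum_{j\in S}v_j(X_j)\}^2\le c_0\sum_{j\in S}Ev_j(X_j)^2$ for a constant $c_0$ and all centered $v_j$. Put*
$$
\theta_n^2=\min_{j\in S}\ \min_{B\not\ni j,\ |B|\le s+t}E\operatorname{Var}\{f^0_j(X_j)|X_B\}.
$$
*If $s(\log p+n^{1/(2a+1)}\log n)=o(n\theta_n^2)$, then $\Pi(S|\mathbf D_n)\to1$ in probability.*

For independent covariates, $\theta_n$ is the smallest norm of an active component. The prior does not depend on $n$, $a$ or $s$, and one may take $t=p$. For bounded $s$ and constant $\theta_n$ the corollary allows $\log p=o(n)$, compared with $o(n^{3/5})$ in the running example of [20]. On the other hand, the prior in [20] uses only the marginal laws of the covariates.

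Completion also preserves estimation rates. On $\{\gamma=S\}$ the completed prior is proportional to the image of $\Pi_0$, restricted to $\{\Gamma\supset S\}$, under $g\mapsto g^S$. This map does not increase Hellinger distances, and it is the identity on $\{\Gamma=S\}$. Suppose $\Pi_0$ satisfies the three conditions of [8, Theorem 2.1], with the prior mass condition met inside $\{\Gamma=S\}$. Then the image satisfies them too, and the completed posterior has the same Hellinger rate whenever the bound (3.1) tends to zero.

### 3.2. Misspecified Models and Arbitrary Responses

We now drop Assumption A.2. The response may be heavy tailed, heteroscedastic or discrete. Its law need not be close to anything in the support of the prior, and $t$ may be too small.

Call a model $\gamma$ *redundant* if for some $j\in\gamma$ the variables $Y$ and $X_j$ are independent given $X_{\gamma\setminus j}$. Let $\mathcal N$ be the set of $j$ for which $X_j$ is independent of $(Y,X_{-j})$.

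**Theorem 3.4.** *Suppose Assumption A.1 holds. For every base prior, every law of $Y$ given $X$, and all $n$, $p$, $t$ and $\alpha>0$, the following statements hold.*

*(i) If $w_k\le\alpha p^{-k}/2$ for all $k$, then*
$$E\,\Pi(\gamma\text{ is redundant}\,|\mathbf D_n)\le\alpha .$$

*(ii) If $w_k\le\alpha/p$ for all $k$, and $S$ is any set such that $X_{S^c}$ is independent of $(Y,X_S)$, then*
$$E\,\Pi(\gamma\not\subset S|\mathbf D_n)\le e^\alpha-1 .$$

*(iii) If $w_k\le\alpha k/p$ for all $k$, then*
$$E\sum_{\gamma\neq\emptyset}\frac{|\gamma\cap\mathcal N|}{|\gamma|}\,\Pi(\gamma|\mathbf D_n)\le\frac{|\mathcal N|}{p}\,\alpha .$$

Part (ii) is a finite-sample form of the nesting property in [20], with no condition on the response. It allows any dependence within $X_S$ and within $X_{S^c}$.

For general dependence and small $t$, nesting is not a reasonable target, since a proxy for two relevant covariates can be more informative than either of them. Part (i) is the appropriate replacement. It says that each selected covariate carries information about $Y$ that the other selected covariates lack.

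Part (iii) is the Benjamini–Hochberg bound for a model drawn from the posterior. The corresponding weights $W_k=\alpha^kk!/p^k$ are close to $\alpha^k/\binom pk$ when $k^2\ll p$, a familiar form of multiplicity prior [18]. Its proof is related to that of the e-BH procedure [25].

An undersized bound still allows a useful selection. Write $I(\cdot\,;\cdot)$ for mutual information.

**Corollary 3.5.** *Suppose Assumptions A.1 and A.3 hold, $X_{S^c}$ is independent of $(Y,X_S)$, and $I(Y;X_S)<\infty$. Fix any $t\ge1$. The posterior probability of the models that maximize $I(Y;X_B)$ over $B\subset S$ with $|B|\le t$ tends to one in probability.*

The next result shows that latent covariates cannot be avoided at the Bonferroni odds used in part (ii). Consider independent uniform covariates and any posterior over models with the following structure. The null model has a prior $\Pi_\emptyset$ on densities, and each model of size one has the same prior $\Pi_1$ on conditional densities. Neither prior depends on $n$ or $p$. The prior odds of each model of size one against the null model are at least $\alpha/p$, for a fixed $\alpha>0$.

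**Proposition 3.6.** *Let $g(y|x)$ have finite mutual information and lie in the Kullback–Leibler support of $\Pi_1$. Suppose $\bar g(y)=\int_0^1g(y|u)du$ is outside the weak support of $\Pi_\emptyset$. Let $Y\sim\bar g$ be independent of all covariates. Then there is a sequence $p$ with $\log p\asymp n$ for which the posterior probability of the null model tends to zero in probability.*

### 3.3. Approximate Covariate Laws

Some knowledge of the covariate law is needed for guarantees that hold for all responses, because conditional independence cannot be tested over all continuous laws [19]. However, $Q$ need not be close to the true law $P$ of $X$ as a $p$-dimensional distribution.

**Assumption B.1.** There is a constant $K\ge0$ with the following property. Whenever $j\in\gamma$ and $|\gamma|\le t$, the marginal laws satisfy $P_\gamma\ll Q_\gamma$, and
$$
n\log E\,\frac{dP(X_j|X_{\gamma\setminus j})}{dQ(X_j|X_{\gamma\setminus j})}\le K|\gamma|\log p .
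$$

**Proposition 3.7.** *Let $\Phi$ be the standard normal distribution function, and suppose $(\Phi^{-1}(X_j))_{j\le p}\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/c_0,c_0]$. Suppose $p\to\infty$ and $t\log p=o(n)$. Define $Q$ by replacing $\Sigma$ with the sample second moment matrix of $n$ further independent copies of this Gaussian vector. Then, with probability tending to one, Assumption B.1 holds with $K$ depending only on $c_0$.*

**Theorem 3.8.** *Suppose Assumption B.1 holds and $w_k=p^{-(K+4)k}$. For every base prior and every law of $Y$ given $X$,*
$$E\,\Pi(\gamma\text{ is redundant}\,|\mathbf D_n)\le 2/p .$$
*If Assumption A.2 also holds, then*
$$
E\,\Pi(\gamma\ne S|\mathbf D_n)\le\frac2p+\frac{2R_n+(K+4)s(s+1)\log p+6}{n\Delta}.
$$

For bounded $s$, the conditions for consistency are therefore the same as those given by Theorem 3.1 with $w=p^{-2}$.

### 3.4. Basis Functions and the Gaussian Posterior

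We now determine what protection against arbitrary responses costs without latent covariates. Let $U$ be uniform on $[0,1]$, and let $\varphi=(\varphi_1,\ldots,\varphi_m)^T$ be bounded with $E\varphi(U)=0$ and $E\varphi(U)\varphi(U)^T=\mathbf I_m$. Let $\mathbf Z_j$ be the $n\times m$ matrix with rows $\varphi(X_{ji})^T$. Let $\mathbf T=\operatorname{diag}(\tau_1^2,\ldots,\tau_m^2)$ have positive nonincreasing entries.

With a common variance parameter $c$, a fixed $\nu$, and a flat prior on $\{|\gamma|\le t\}$, the posterior (2.7) of [20] can be written as
$$
\Pi^G(\gamma|\mathbf D_n)\propto G_\gamma=\det(\mathbf V_\gamma)^{-1/2}\big(1+\mathbf Y^T\mathbf V_\gamma^{-1}\mathbf Y\big)^{-(n+\nu)/2},\qquad
\mathbf V_\gamma=\mathbf I_n+c\sum_{j\in\gamma}\mathbf Z_j\mathbf T\mathbf Z_j^T .
$$
Define the penalty per covariate and two constants of the basis by
$$
\lambda=\frac12\sum_{l=1}^m\log(nc\tau_l^2),\qquad
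\kappa=\sup_x\|\varphi(x)\|^2,\qquad
\Psi=\sup_{v\ne0}\frac{2\log Ee^{v^T\varphi(U)}}{\|v\|^2}.
$$
We have $m\le\kappa$, and $1\le\Psi\le\kappa$ by Hoeffding's lemma. All these quantities may depend on $n$.

**Assumption C.1.** The variables $X_{ji}$, $j\notin S$, $i\le n$, are independent and uniform, and are independent of $(\mathbf Y,\mathbf X_S)$. Moreover $|S|=o(\log p)$.

**Assumption C.2.** $nc\tau_m^2\to\infty$, $\kappa=o(\Psi\log p)$, $t\ge1$ and $t\kappa(m+\log p)=o(n)$.

**Proposition 3.9.** *As $m\to\infty$, the trigonometric basis has $\kappa\sim m$ and $\Psi\sim m/(2\log m)$. The Legendre basis has $\kappa\sim m^2$ and $\Psi\sim m^2/(4\log m)$.*

**Theorem 3.10.** *Suppose Assumption C.2 holds.*

*(i) If $\liminf\lambda/(\Psi\log p)>1$ and Assumption C.1 holds, then $E\,\Pi^G(\gamma\not\subset S|\mathbf D_n)\to0$, uniformly over all laws of $(\mathbf Y,\mathbf X_S)$.*

*(ii) Suppose $\limsup\lambda/(\Psi\log p)<1$ and all covariates are independent and uniform. Then there are iid responses with mean zero and variance one, independent of the covariates and with law depending on $n$, such that $\Pi^G(\emptyset|\mathbf D_n)\to0$ in probability.*

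As an example, take $\tau_l^2=l^{-5}$, $m\asymp n^{1/5}$, bounded $t$, and $\log p=n^b$ with $0<b<3/5$. Let $c=p^\mu$, the order of the modes of the hyperpriors in [20]. Assumption C.2 holds for both bases, and $\lambda\sim\mu m\log p/2$. For every fixed $\mu>0$, case (i) applies to the trigonometric basis and case (ii) to the Legendre basis.

The two bases performed similarly in the Gaussian simulations of [20], but their worst cases are very different. For the completed prior, a penalty of $\log(p/\alpha)$ per observed covariate suffices for every basis, by Theorem 3.4(ii).

## 4. Conclusions

When the covariate law is known, or known well enough in low dimensions, the two kinds of selection error can be treated separately. Redundant covariates are controlled by the latent covariates and the model weights, for every response. Omitted covariates are controlled by the margin and by prior mass near the truth.

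Two matters are not settled here. Theorem 3.1 requires the margin to exceed the estimation rate of the whole model, so it does not in general reach the weakest signals that frequentist methods can select in Gaussian additive models [3, 23]. Also, the posterior (2.2) can be sampled by imputing the latent covariates, but we have not analyzed the mixing of such a sampler.

## 5. Appendix: Proofs

We use the convention $0/0=0$, and abbreviate "with probability approaching one" to w.p.a.1. The first lemma controls false positives.

**Lemma 1.** *Let $B\subset\gamma$ and $|\gamma|\le t$. Let $\mathcal G$ be a $\sigma$-field with respect to which $(\mathbf Y,\mathbf X_B)$ is measurable, and let the law of $X_B$ be absolutely continuous with respect to $Q_B$. Suppose that, given $\mathcal G$, the vectors $X_{\gamma\setminus B,i}$ are independent with laws $Q(\cdot|X_{Bi})$. Then*
$$E(M_\gamma|\mathcal G)\le\frac{W_{|\gamma|}}{W_{|B|}}M_B .$$

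*Proof.* For $Q_B$-almost every $x_B$, drawing $x_{\gamma\setminus B}$ given $x_B$ and then $x_{\Gamma\setminus\gamma}$ given $x_\gamma$ produces the conditional law of $x_{\Gamma\setminus B}$ given $x_B$. Hence, for all $\vartheta$ and $y$,
$$\int g^\gamma_\vartheta(y|x_B,u)\,Q(du|x_B)=g^B_\vartheta(y|x_B).$$
By Tonelli's theorem and conditional independence,
$$
E(M_\gamma|\mathcal G)=W_{|\gamma|}\int_{\Gamma\supset\gamma}\prod_ig_\vartheta^B(Y_i|X_{Bi})\,d\Pi_0 .
$$
Enlarging the domain to $\{\Gamma\supset B\}$ gives the result. ∎

The second lemma controls false negatives. It combines a resolvability bound as in [1] with a square root argument as in [24].

**Lemma 2.** *Suppose Assumption A.2 holds and $W_k\le p^{-2k}$ for all $k$. Then, for any $Q$,*
$$E\,\Pi(\gamma\not\supset S|\mathbf D_n)\le\frac{2R_n+2\log(1/W_s)+6}{n\Delta}.$$

*Proof.* Let $L_0=\prod_ig_0(Y_i|X_{Si})$ and $R=R_n+\log(1/W_s)$. Restrict the integral defining $M_S$ to the set $\{\Gamma=S,\ \mathrm{KL}(g_0,g_\vartheta)\le\varepsilon^2\}$. Jensen's inequality and optimization over $\varepsilon$ give $E\log(L_0/M_S)\le R$. The negative part of $\log(L_0/M_S)$ is at most $M_S/L_0$, whose mean is at most one. By Markov's inequality,
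$$
P\big(M_S<e^{-n\Delta/2}L_0\big)\le\frac{2(R+1)}{n\Delta}. \tag{5.1}
$$

Fix $\gamma\not\supset S$ with $|\gamma|\le t$, and put $h(y,x_\gamma)=E\{\sqrt{g_0(y|X_S)}\,|X_\gamma=x_\gamma\}$. Then $E\int h(y,X_\gamma)^2dy=1-\Delta_\gamma$. The function $M_\gamma$ depends on the covariates only through $\mathbf X_\gamma$, and $\int M_\gamma\,d\mathbf y\le W_{|\gamma|}$. The Cauchy–Schwarz inequality therefore gives
$$
E\sqrt{M_\gamma/L_0}=E\int\sqrt{M_\gamma}\,\prod_ih(y_i,X_{\gamma i})\,d\mathbf y\le\sqrt{W_{|\gamma|}}\,(1-\Delta_\gamma)^{n/2}\le p^{-|\gamma|}e^{-n\Delta/2}.
$$

Outside the event in (5.1),
$$\Pi(\gamma|\mathbf D_n)\le\min\{1,M_\gamma/M_S\}\le e^{n\Delta/4}\sqrt{M_\gamma/L_0}.$$
Since $\sum_\gamma p^{-|\gamma|}\le e$, the sum of the right side over $\gamma\not\supset S$ has mean at most $e^{1-n\Delta/4}\le4/(n\Delta)$. Adding (5.1) completes the proof. ∎

### Proof of Theorem 3.1

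By Assumptions A.1 and A.2, Lemma 1 applies to every $\gamma\supset S$, with $B=S$ and $\mathcal G=\sigma(\mathbf Y,\mathbf X_S)$. Thus
$$
E\,\Pi(\gamma\supsetneq S|\mathbf D_n)\le\sum_{\gamma\supsetneq S}E\frac{M_\gamma}{M_S}\le(1+w)^p-1\le2pw .
$$
The remaining models are covered by Lemma 2. ∎

### Proof of Corollaries 3.2 and 3.3

Under Assumption A.3, $\limsup R_n/n\le\varepsilon^2$ for every $\varepsilon>0$. So $R_n=o(n)$, and Corollary 3.2 follows from (3.1).

For Corollary 3.3, let $m=\lceil n^{1/(2a+1)}\rceil$. Consider the event that $\Gamma=S$, $|\sigma-\sigma_0|\le n^{-1/2}$, and $m_j=m$ and $|\beta_{jl}-\beta^0_{jl}|\le n^{-1/2}$ for all $j\in S$ and $l\le m$. Its prior probability is at least $p^{-s}e^{-Csm\log n}$. On this event,
$$\mathrm{KL}(g_0,g_\vartheta)\le C(sm/n+sm^{-2a}).$$
Hence $R_n\le Cs(\log p+m\log n)$.

To bound the margin, let $j\in S\setminus\gamma$ and $B=(\gamma\cup S)\setminus j$. Expected conditional variances decrease under further conditioning, so $\Delta_\gamma\ge\Delta_B$. Let $X_j'$ be a copy of $X_j$ that is conditionally independent of it given $X_B$. The formula for the Hellinger affinity of two normal laws gives
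$$
\Delta_B=1-E\exp\Big(-\frac{\{f_j^0(X_j)-f_j^0(X_j')\}^2}{8\sigma_0^2}\Big).
$$
Since $a>1/2$, the $f^0_j$ are uniformly bounded. It follows that $\Delta_B\ge C^{-1}E\operatorname{Var}\{f_j^0(X_j)|X_B\}\ge C^{-1}\theta_n^2$. Now apply (3.1). ∎

### Proof of Theorem 3.4

(i) Let $\gamma$ be redundant, choose $j$ as in the definition, and put $B=\gamma\setminus j$. Lemma 1 applies with $\mathcal G=\sigma(\mathbf Y,\mathbf X_B)$, so $E\,\Pi(\gamma|\mathbf D_n)\le E(M_\gamma/M_B)\le w_{|\gamma|}$. The sum over redundant models is at most
$$\sum_{k=1}^t\binom pkw_k\le\frac{\alpha(e-1)}2\le\alpha .$$

(ii) Let $\mathcal G=\sigma(\mathbf Y,\mathbf X_S)$. For $B\subset S$ and $A\subset S^c$, Lemma 1 gives $E(M_{B\cup A}|\mathcal G)\le(\alpha/p)^{|A|}M_B$. Summing over $B$ and over nonempty $A$,
$$
E\Big(\sum_{\gamma\not\subset S}M_\gamma\Big|\mathcal G\Big)\le(e^\alpha-1)\sum_{B\subset S}M_B .
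$$
The last sum is $\mathcal G$-measurable and is at most the normalizing constant of the posterior. Dividing by it proves the claim.

(iii) Fix $j\in\mathcal N$ and let $\mathcal G=\sigma(\mathbf Y,\mathbf X_{-j})$. By Lemma 1,
$$
E\Big(\sum_{\gamma\ni j}\frac{M_\gamma}{|\gamma|}\Big|\mathcal G\Big)\le\sum_{\gamma\ni j,\ |\gamma|\le t}\frac{w_{|\gamma|}}{|\gamma|}M_{\gamma\setminus j}\le\frac\alpha p\sum_{B\not\ni j}M_B .
$$
As in (ii), this yields $E\sum_{\gamma\ni j}\Pi(\gamma|\mathbf D_n)/|\gamma|\le\alpha/p$. Sum over $j\in\mathcal N$. ∎

### Proof of Corollary 3.5

By Theorem 3.4(ii) with $\alpha=1/p$, the posterior concentrates on subsets of $S$. For $B\subset S$ with $|B|\le t$, let $g_0^B$ be the density of $Y$ given $X_B$, and put $L_B=\prod_ig_0^B(Y_i|X_{Bi})$.

Marginalization does not increase Kullback–Leibler divergence. So the first step of the proof of Lemma 2 gives
$$E|\log(L_B/M_B)|\le R_n+2|B|\log p+2=o(n).$$
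By the law of large numbers, $n^{-1}\log(L_B/L_\emptyset)\to I(Y;X_B)$. Hence $n^{-1}\log(M_B/L_\emptyset)\to I(Y;X_B)$ in probability. There are finitely many such $B$, and the result follows. ∎

### Proof of Proposition 3.6

Let $m_\emptyset(\mathbf y)$ and $m_1(\mathbf y|\mathbf x)$ be the marginal likelihoods under $\Pi_\emptyset$ and $\Pi_1$. Put $L=\prod_ig(y_i|x_i)$ and $\bar L=\prod_i\bar g(y_i)$, and let $I$ be the mutual information of $g$.

Some weak neighborhood of $\bar g$ has $\Pi_\emptyset$-measure zero. By Hoeffding's inequality there are $d>0$ and events $E_n$ such that $\int_{E_n}\bar L\to1$ and $\int_{E_n}m_\emptyset\le e^{-2dn}$ for large $n$. By Markov's inequality, $m_\emptyset\le e^{-dn}\bar L$ w.p.a.1.

Let $\delta=d/5$, and define
$$
\mathcal T(\mathbf y)=\big\{\mathbf x\in[0,1]^n:\ m_1\ge e^{-\delta n}L,\ \ |\log(L/\bar L)-nI|\le\delta n\big\}.
$$
Under the joint density $L$ we have $\mathbf x\in\mathcal T(\mathbf y)$ w.p.a.1, by the argument for (5.1) and the law of large numbers. Under that law $\mathbf y$ has density $\bar L$, and $\mathbf x$ given $\mathbf y$ has density $L/\bar L$. So w.p.a.1 the set $\mathcal T(\mathbf Y)$ has Lebesgue measure at least $e^{-n(I+\delta)}/2$.

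Take $p=\lceil e^{n(I+2\delta)}\rceil$. As in the covering argument of rate distortion theory, w.p.a.1 one of the $p$ independent columns lies in $\mathcal T(\mathbf Y)$. Its posterior odds against the null model are at least
$$\frac\alpha p\,e^{n(I-2\delta+d)}\ge\frac\alpha2e^{\delta n}\to\infty .\qquad∎$$

### Proof of Proposition 3.7

The deviation bound for sample covariance matrices [22, Theorem 4.6.1] and a union bound show that, w.p.a.1,
$$\|\hat\Sigma_\gamma-\Sigma_\gamma\|^2\le C\eta_\gamma\quad\text{for all }|\gamma|\le t,\qquad \eta_\gamma=|\gamma|\log p/n=o(1).$$
On the Gaussian scale, the two conditional laws are $N(b^Tz,v)$ and $N(\hat b^Tz,\hat v)$, where $z$ is the conditioning vector. Their parameters are obtained from one row of $\Sigma_\gamma^{-1}$ and of $\hat\Sigma_\gamma^{-1}$. Hence $\|\hat b-b\|^2+(\hat v-v)^2\le C\eta_\gamma$.

The expectation in Assumption B.1 equals
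$$
\frac{\hat v}{\sqrt{\hat v^2-(\hat v-v)^2}}\;E\exp\Big(\frac{\{(\hat b-b)^Tz\}^2}{2\hat v-v}\Big).
$$
Here $(\hat b-b)^Tz$ is centered normal with variance $O(\eta_\gamma)$, so the expression is at most $1+K\eta_\gamma$. ∎

### Proof of Theorem 3.8

Let $\gamma$ be redundant, with $j$ and $B=\gamma\setminus j$ as before. Let $\Lambda$ be the product over the $n$ observations of the density ratios in Assumption B.1. Given $(\mathbf Y,\mathbf X_B)$, the $X_{ji}$ are independent with laws $P(\cdot|X_{Bi})$. A change of measure and Lemma 1 give $E\{M_\gamma/(M_B\Lambda)\}\le w_{|\gamma|}$. Also $E\Lambda\le p^{K|\gamma|}$. By the Cauchy–Schwarz inequality,
$$
E\,\Pi(\gamma|\mathbf D_n)\le E\sqrt{M_\gamma/M_B}\le\big(w_{|\gamma|}\,p^{K|\gamma|}\big)^{1/2}=p^{-2|\gamma|}.
$$
The sum over nonempty $\gamma$ is at most $e^{1/p}-1\le2/p$.

Under Assumption A.2 every strict superset of $S$ is redundant. The second claim therefore follows from Lemma 2, since $2\log(1/W_s)=(K+4)s(s+1)\log p$. ∎

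### Proof of Proposition 3.9

For the trigonometric basis $m\le\kappa\le m+1$, and for the Legendre basis $\kappa=m(m+2)$. We show that $\Psi\sim\kappa/(2\log\kappa)$ in both cases. Fix $\delta\in(0,1)$.

For the upper bound, put $z=\|v\|\sqrt\kappa$. Expanding the exponential gives $Ee^{v^T\varphi(U)}\le1+(e^z-1-z)/\kappa$. If $z\le(1-\delta)\log\kappa$, the ratio defining $\Psi$ is at most $e^z\le\kappa^{1-\delta}$. Otherwise it is at most
$$
\frac{2\kappa\{\log2+(z-\log\kappa)_+\}}{z^2}\le(1+o(1))\frac{\kappa}{2\log\kappa}.
$$

For the lower bound, let $x_0$ maximize $\|\varphi\|$ and put $V(x)=\varphi(x_0)^T\varphi(x)/\sqrt\kappa$. Then $V(x_0)=\sup|V|=\sqrt\kappa$. We have $\sup|V'|\le C\kappa\sup|V|$, by Bernstein's inequality for trigonometric polynomials and Markov's inequality for algebraic ones. Therefore
$$
\frac{\delta}{C\kappa}\le P\{V(U)\ge(1-\delta)\sqrt\kappa\}\le\exp\Big(-\frac{(1-\delta)^2\kappa}{2\Psi}\Big).
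$$
This gives $\Psi\ge(1-\delta)^2(1-o(1))\kappa/(2\log\kappa)$. Let $\delta\to0$. ∎

To prove Theorem 3.10 we need a tail bound with the exact constant $\Psi$ and no factor exponential in $m$. It follows from the transportation method; see [2, Chapter 8].

**Lemma 3.** *Let $U_1,\ldots,U_n$ be independent and uniform, let $\|\mathbf r\|\le1$, and put $F=\|\sum_ir_i\varphi(U_i)\|^2$. For every $\delta>0$,*
$$E\exp\Big(\frac{F}{2(1+\delta)\Psi}\Big)\le\exp\Big(\frac{\kappa}{2\delta\Psi}\Big).$$

*Proof.* Write $D(\rho)$ for the relative entropy of $\rho$ with respect to the uniform law. For a law $\rho$ on $[0,1]$, the Gibbs variational principle gives $v^TE_\rho\varphi\le D(\rho)+\Psi\|v\|^2/2$ for all $v$. Hence $\|E_\rho\varphi\|^2\le2\Psi D(\rho)$.

Now let $\rho$ be a law on $[0,1]^n$, and put $b_i=E_\rho\{\varphi(U_i)|U_1,\ldots,U_{i-1}\}$. By the Cauchy–Schwarz inequality and the chain rule for relative entropy,
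$$E_\rho\Big\|\sum_ir_ib_i\Big\|^2\le\sum_iE_\rho\|b_i\|^2\le2\Psi D(\rho).$$
Martingale differences are orthogonal, so $E_\rho\|\sum_ir_i\{\varphi(U_i)-b_i\}\|^2\le\kappa$. Thus
$$E_\rho F\le2(1+\delta)\Psi D(\rho)+(1+1/\delta)\kappa .$$
This holds for every $\rho$, and the variational principle gives the claim. ∎

### Proof of Theorem 3.10 (i)

Fix a small $\delta>0$. For $|B|<t$ and $j\notin B\cup S$, put
$$
\mathbf H=(c\mathbf T)^{-1}+\mathbf Z_j^T\mathbf V_B^{-1}\mathbf Z_j,\qquad
\mathbf r=\frac{\mathbf V_B^{-1}\mathbf Y}{(1+\mathbf Y^T\mathbf V_B^{-1}\mathbf Y)^{1/2}} .
$$
Since $\mathbf V_B\ge\mathbf I_n$, we have $\|\mathbf r\|\le1$. The Sylvester and Woodbury identities give
$$
\frac{G_{B\cup j}}{G_B}=\det(c\mathbf T\mathbf H)^{-1/2}\big(1-\mathbf r^T\mathbf Z_j\mathbf H^{-1}\mathbf Z_j^T\mathbf r\big)^{-(n+\nu)/2}. \tag{5.2}
$$

Let $\mathbf P$ be the projection onto the span of $\mathbf Y$ and the columns of $\mathbf Z_{j'}$, $j'\in B$. It has rank at most $tm$ and is independent of $\mathbf Z_j$. Moreover $\mathbf P\mathbf r=\mathbf r$ and $\mathbf V_B^{-1}\ge\mathbf I_n-\mathbf P$. Define
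$$
E_{B,j}=\big\{\|\mathbf Z_j^T\mathbf Z_j-n\mathbf I_m\|\le\delta n,\ \ \|\mathbf P\mathbf Z_j\|^2\le\delta n\big\}.
$$

The first condition fails with probability at most $2m\,e^{-\delta^2n/(3\kappa)}$, by the matrix Chernoff inequality [21]. For unit vectors $\mathbf a$ and $\mathbf u$, the variable $\mathbf a^T\mathbf Z_j\mathbf u$ is sub-Gaussian with variance proxy $\Psi$. Using $1/4$-nets of the two unit spheres, the second condition fails with probability at most $9^{2tm}e^{-\delta n/(8\Psi)}$. There are at most $(p+1)^t$ pairs $(B,j)$. By Assumption C.2, the intersection $\mathcal E$ of all the events $E_{B,j}$ holds w.p.a.1.

On $E_{B,j}$ we have $\mathbf H\ge(1-2\delta)n\mathbf I_m$ and $\|\mathbf Z_j^T\mathbf r\|^2\le\delta n$. Using $-\log(1-x)\le x/(1-x)$ in (5.2), we obtain for large $n$
$$
\frac{G_{B\cup j}}{G_B}\le\exp\Big(-\lambda+m+\frac{1+\delta}{2(1-3\delta)}\|\mathbf Z_j^T\mathbf r\|^2\Big).
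$$
Let $q=(1-3\delta)/\{(1+\delta)^2\Psi\}$, which is less than one. By Lemma 3,
$$
E\Big\{I(E_{B,j})\Big(\frac{G_{B\cup j}}{G_B}\Big)^q\,\Big|\,\mathbf Y,\mathbf X_{-j}\Big\}\le\exp\Big(-q\lambda+qm+\frac\kappa{2\delta\Psi}\Big).
$$
We have $qm\le\kappa/\Psi=o(\log p)$. So if $\delta$ is small enough, there is a fixed $\eta>0$ such that the right side is at most $p^{-1-\eta}$ for large $n$.

Given $\gamma$, add the elements of $\gamma\setminus S$ to $\gamma\cap S$ one at a time, and integrate out their columns in reverse order. This gives
$$E\{I(\mathcal E)(G_\gamma/G_{\gamma\cap S})^q\}\le p^{-(1+\eta)|\gamma\setminus S|}.$$
Finally, $\Pi^G(\gamma|\mathbf D_n)\le\min\{1,G_\gamma/G_{\gamma\cap S}\}\le(G_\gamma/G_{\gamma\cap S})^q$. Therefore
$$
E\,\Pi^G(\gamma\not\subset S|\mathbf D_n)\le P(\mathcal E^c)+2^{|S|}\big\{(1+p^{-1-\eta})^p-1\big\}\to0 .
$$
None of these bounds depends on the law of $(\mathbf Y,\mathbf X_S)$. ∎

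### Proof of Theorem 3.10 (ii)

Fix a small $\delta>0$. We proceed in three steps.

**Step 1: the response.** There is $c_\delta>0$ such that the ratio defining $\Psi$ is within $\delta^2/4$ of one whenever $\|v\|\sqrt\kappa\le c_\delta$. Hence we can choose $v$ with
$$
\log Ee^{v^T\varphi(U)}\ge(1-\delta^2)\Psi\|v\|^2/2,\qquad\|v\|\ge c_\delta/\sqrt\kappa .
$$
Indeed, if $\Psi\le1+\delta^2/2$, any $v$ of norm $c_\delta/\sqrt\kappa$ will do. Otherwise any $v$ that comes close enough to attaining the supremum will do.

The logarithm above is at most $\|v\|\sqrt\kappa$, so $\Psi\|v\|^2\le5\kappa/\Psi=o(\log p)$. Put
$$k=\frac{2(1-6\delta)\log p}{\Psi\|v\|^2}.$$
Then $k\to\infty$ and $k\le2c_\delta^{-2}\kappa\log p=o(n)$. Let $\zeta_1,\ldots,\zeta_n$ be Bernoulli variables with mean $\pi=k/n$, independent of each other and of the covariates. Set
$$Y_i=(\zeta_i-\pi)/\sqrt{\pi(1-\pi)}.$$
Then $N=\sum_i\zeta_i=k(1+o_P(1))$ and $\|\mathbf Y\|^2=n(1+o_P(1))$.

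**Step 2: a spurious covariate.** Condition on $\boldsymbol\zeta$, and put $b=\|v\|\sqrt{N\Psi}$ and $\xi_j=v^T\mathbf Z_j^T\boldsymbol\zeta/b$. Note that $b^2=2(1-6\delta)(1+o_P(1))\log p$. The $\xi_j$ are iid and satisfy
$$Ee^{u\xi_j}\le e^{u^2/2}\ \text{ for all }u,\qquad Ee^{b\xi_j}\ge e^{(1-\delta^2)b^2/2}.$$
Applying the first inequality with $u=(1\pm2\delta)b$ gives
$$E\{e^{b\xi_j}I(|\xi_j-b|>2\delta b)\}\le2e^{(1-4\delta^2)b^2/2}.$$
On the remaining event, $e^{b\xi_j}\le e^{(1+2\delta)b^2}$. So for large $b$,
$$
P\{\xi_j\ge(1-2\delta)b\}\ge\tfrac12e^{-(1+5\delta)b^2/2}.
$$
W.p.a.1 the right side is at least $p^{-1+\delta}/2$. Hence w.p.a.1 some $j\le p$ has $\xi_j\ge(1-2\delta)b$, and for this $j$,
$$\|\mathbf Z_j^T\boldsymbol\zeta\|^2/N\ge(1-2\delta)^2\Psi b^2 .$$

**Step 3: its Bayes factor.** Use (5.2) with $B=\emptyset$. In this case $\mathbf r=(1+o_P(1))(\boldsymbol\zeta-\pi\mathbf 1)/\sqrt k$. By Lemma 3 and a union bound, $\max_j\|\mathbf Z_j^T\mathbf 1\|^2/n=O_P(\Psi\log p)$. Since $\pi^2n/k=\pi\to0$, the centering term is negligible. Thus the index from Step 2 satisfies
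$$\|\mathbf Z_j^T\mathbf r\|^2\ge2(1-11\delta)\Psi\log p\quad\text{w.p.a.1}.$$

By the matrix Chernoff inequality and $nc\tau_m^2\to\infty$, w.p.a.1 we also have $\mathbf H\le(1+2\delta)n\mathbf I_m$ for all $j$. Using $-\log(1-x)\ge x$ in (5.2), we obtain
$$
\log\frac{G_{\{j\}}}{G_\emptyset}\ge-\lambda-m+\frac{1-11\delta}{1+2\delta}\,\Psi\log p .
$$
Since $m=o(\Psi\log p)$, the right side tends to infinity when $\delta$ is small enough. ∎
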